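# How many inequalities do characteristic imsets need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studený described the characteristic imsets of Bayesian network structures on $n$ nodes, extended by components that encode arrowheads, as the integer solutions of $O(2^n)$ linear inequalities. We determine, up to constant factors, how many inequalities are needed with and without these additional components. With them, $\Omega(2^n)$ inequalities are necessary, even if the imsets are pruned to sets of bounded cardinality. Without them, the optimal number is $\Theta(n^4 2^n)$. It drops to $\Theta(n^3 2^n)$ when the imsets are pruned to the sets of cardinality at most $t$, for any fixed $t\ge3$. The lower bounds allow arbitrary real coefficients. The upper bounds come from explicit systems, based on a forbidden subgraph theorem for a class of hybrid graphs.

**Keywords:** learning Bayesian network structure; characteristic imset; LP relaxation; relaxation complexity; pruning.

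## 1 Introduction

The *characteristic imset* [14] is a zero-one vector which identifies a Bayesian network (BN) structure, and the usual quality criteria are affine functions of it. To learn the structure by integer linear programming one needs an *LP relaxation*, that is, a system of linear inequalities whose integer solutions are exactly the vectors of interest.

Studený and Haws [12] found an LP relaxation for the characteristic imsets themselves. It contains a family of inequalities indexed by antichains of node sets, so its size is doubly exponential in the number $n$ of nodes. Studený [11] (see also [13]) added $n(n-1)$ components for the *arrowheads* of a chain graph and obtained a system with $O(2^n)$ inequalities. He also considered *pruning*, after which only sets of cardinality at most $t$ remain, and noted that his acyclicity inequalities stay exponential in number. Recently, Coons, Hollering and Chakrabarty Paul [1] studied the pruned polytopes. They identified the case $t=2$ with the forest polytope and found large families of facets for $t=3$.

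The least size of an LP relaxation was named the *relaxation complexity* by Kaibel and Weltge [7]. Their construction for forests gives a lower bound of order $2^{n/2}$, which carries over to characteristic imsets. We know of no better published lower bound.

This report asks whether the system of [11] can be made smaller, and whether its arrowhead components can be dropped without making it larger. The optimal numbers of inequalities turn out to be as follows.

| | $t=2$ | fixed $t\ge3$ | no pruning |
|---|---|---|---|
| with the arrowhead components of [11] | $\Theta(2^n)$ | $\Theta(2^n)$ | $\Theta(2^n)$ |
| characteristic imsets alone | $\Theta(2^n)$ | $\Theta(n^32^n)$ | $\Theta(n^42^n)$ |

The last two entries of the second row are the main results (Theorems 6.1 and 6.2). They show that the arrowheads save a factor of order exactly $n^4$, or $n^3$ after pruning. The first row shows that the size of the system in [11] is optimal up to a constant factor (Theorem 6.3).

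The exponent 4 has a graphical explanation. A vector that looks locally like a characteristic imset can fail to be one because two distant immoralities force contradictory directions. Four nodes are needed to name their parents. We show in § 5 that naming these is enough, and in § 6 that it cannot be avoided.

Several ideas are borrowed. Our new inequalities count nodes with few parents in a set, as the cluster inequalities of [6] and their generalization in [2] do. We direct edges by the node removal method of Dor and Tarsi [4]. The lower bounds use a weighted form of the hiding set argument of [7]. The exponent 3 is familiar from cover-free families: our upper bound uses the construction of Kautz and Singleton [8], and Michel and Scott [10] prove a corresponding lower bound for such families. In our setting the covering objects must form a forest, which requires a separate argument (Lemma 6.5).

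## 2 Preliminaries

Throughout, $N$ is a set of $n$ nodes, and a *pair* is a two-element subset of $N$.

### 2.1 Graphical concepts

A *hybrid graph* $H$ has arrows $u\to v$ and lines $u-v$, with at most one edge between two nodes. The words *parent* and *child* refer to arrows. The subgraph induced by $T$ is $H_T$. An *immorality* is an induced subgraph $u\to v\leftarrow w$. A *hole* is a chordless cycle on at least four nodes, with edges of any type.

An *extension* of $H$ is an acyclic directed graph (DAG) obtained by directing all lines without creating a new immorality. If one exists, $H$ is *extendable*.

An undirected graph without holes is *chordal*, and a node is *simplicial* if its neighbours are mutually adjacent. By Dirac's theorem [3], a chordal graph has a simplicial node outside any given complete proper subset of its nodes. Removing such nodes one by one shows that a chordal graph has an extension in which a prescribed node has no parent.

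### 2.2 Characteristic imsets

In a DAG $G$, a node $v\in T$ is the *head* of $T$ if $T\setminus\{v\}\subseteq pa_G(v)$. A set has at most one head. The characteristic imset has components $\mathsf c_G(T)$, $|T|\ge2$, equal to 1 if $T$ has a head and to 0 otherwise. Writing $\delta_T$ for the unit vectors,

$$\mathsf c_G=\sum_{v\in N}\ \sum_{\emptyset\ne U\subseteq pa_G(v)}\delta_{U\cup\{v\}}. \tag{1}$$

For any vector $\mathsf c$ we put $\mathsf c(T)=1$ when $|T|=1$. All extensions of a chordal graph $X$ have the same imset $\mathsf c_X$, the indicator of the complete sets of $X$.

Every characteristic imset satisfies the following inequalities [11, Lemma 4.2 and Theorem 5.2]. The last family also appears in Lindner's thesis [9].

(e.1) $\quad\sum_{v\in S}\mathsf c(S\setminus\{v\})\le2+(|S|-2)\,\mathsf c(S)$ for $|S|\ge3$,

(e.2) $\quad(|S|-1)\,\mathsf c(S)\le\sum_{v\in S}\mathsf c(S\setminus\{v\})$ for $|S|\ge4$,

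(a.1\*) $\quad\sum_{T\subseteq S,|T|=2}\mathsf c(T)-\sum_{T\subseteq S,|T|=3}\mathsf c(T)\le|S|-1$ for $|S|\ge4$.

**Lemma 2.1** ([11, Lemma 5.2]) *Two zero-one solutions of (e.1)–(e.2) that agree on all sets of cardinality 2 and 3 are equal.*

### 2.3 Relaxation complexity

For $2\le t\le n$, let $\mathcal C_{n,t}$ be the set of characteristic imsets that vanish on all sets of cardinality greater than $t$, with those components omitted. These are the imsets of DAGs in which every node has at most $t-1$ parents. The case $t=n$ means no pruning.

Let $\mathcal C^{\to}_{n,t}$ be the set of extended vectors $(\mathsf a_H,\mathsf c_H)$ from [11] with $\mathsf c_H\in\mathcal C_{n,t}$. Here $H$ is a chain graph without flags equivalent to a DAG, $\mathsf a_H$ is the indicator of its arrows, and $\mathsf c_H$ is the imset of that DAG. In particular, an undirected forest $F$ gives the vector $(0,\mathsf c_F)$.

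For a set $\mathcal X$ of integer vectors, $\operatorname{rc}(\mathcal X)$ is the least number of linear inequalities with real coefficients whose set of integer solutions is $\mathcal X$.

## 3 Which inequalities replace the arrowheads?

We add two groups to (e.1), (e.2) and (a.1\*). The *local inequalities* are:

(l.1) $\quad0\le\mathsf c(S)\le1$ for $|S|\ge2$;

(l.2) for every $W\subseteq N$ with $2\le|W|\le10$, and every zero-one vector $z$ on $\{S\subseteq W:|S|\ge2\}$ that is not a characteristic imset over $W$,

$$\sum_{z(S)=0}\mathsf c(S)+\sum_{z(S)=1}(1-\mathsf c(S))\ge1 .$$

There are $O(n^{10})$ inequalities (l.2). For a zero-one vector they say that each restriction to at most ten nodes is a characteristic imset.

To define the second group, let $\mathcal E$ be a family of pairs and put, for non-empty $T$,

$$\ell_{\mathcal E}(T)=\sum_{\mathcal D\subseteq\mathcal E}(-1)^{|\mathcal D|}\,\mathsf c\Big(T\cup\bigcup\mathcal D\Big).$$

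Given two families $\mathcal E,\mathcal F$, let $g$ be one of the four expressions

$$\ell_{\mathcal E\cup\mathcal F},\qquad \ell_{\mathcal E}-\ell_{\mathcal E\cup\mathcal F},\qquad \ell_{\mathcal F}-\ell_{\mathcal E\cup\mathcal F},\qquad \mathsf c-\ell_{\mathcal E}-\ell_{\mathcal F}+\ell_{\mathcal E\cup\mathcal F}. \tag{2}$$

For $S\subseteq N$ put $s_r=\sum_{T\subseteq S,\,|T|=r+1}g(T)$. The *degree inequalities for* $(\mathcal E,\mathcal F)$ are, for all choices of $g$ and $S$,

(d.0) $\quad s_0-s_1+s_2\ \ge\ -M\sum_{e\in\mathcal E\cup\mathcal F}\mathsf c(e)$,

(d.1) $\quad s_1-2s_2+3s_3\ \ge\ -M\sum_{e\in\mathcal E\cup\mathcal F}\mathsf c(e)$.

Here $M$ is the sum of the absolute values of all coefficients on the left-hand side, including the constant term. Each choice of $(\mathcal E,\mathcal F)$ gives $8\cdot2^n$ inequalities.

## 4 Necessity of the inequalities

Given a zero-one vector $\mathsf c$ and a pair $e$, put

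$$K(e)=\{v\notin e:\ \mathsf c(e\cup\{v\})=1\}\quad\text{if }\mathsf c(e)=0,$$

and $K(e)=\emptyset$ otherwise. For a non-adjacent pair in a DAG, this is the set of common children. Let $K(\mathcal E)=\bigcup_{e\in\mathcal E}K(e)$.

The expressions in (2) correspond, in the order listed, to four *cells*: the nodes in neither of $K(\mathcal E)$ and $K(\mathcal F)$, in $K(\mathcal F)$ only, in $K(\mathcal E)$ only, and in both.

**Lemma 4.1** *Let $\mathsf c=\mathsf c_G$ vanish on every pair in $\mathcal E\cup\mathcal F$. Then $g(T)=1$ if $T$ has a head in the cell of $g$, and $g(T)=0$ otherwise.*

**Proof:** Let $\mathcal D\subseteq\mathcal E\cup\mathcal F$. A head of $T\cup\bigcup\mathcal D$ is adjacent to all other nodes of this set, so it belongs to no pair in $\mathcal D$. Hence $\mathsf c(T\cup\bigcup\mathcal D)=1$ iff $T$ has a head that lies in $K(e)$ for every $e\in\mathcal D$. By inclusion and exclusion, $\ell_{\mathcal E}(T)$ indicates that $T$ has a head outside $K(\mathcal E)$. The same holds for $\mathcal F$ and $\mathcal E\cup\mathcal F$, and the claim follows. □

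**Lemma 4.2** *Every characteristic imset satisfies all inequalities of § 3.*

**Proof:** The restriction of $\mathsf c_G$ to subsets of $W$ is the imset of $G_W$, which gives the local inequalities. If some pair in $\mathcal E\cup\mathcal F$ is adjacent, the degree inequalities hold by the choice of $M$.

Otherwise, Lemma 4.1 gives $s_r=\sum_v\binom{d_v}{r}$, where $v$ runs over the nodes of $S$ in the cell and $d_v=|pa_G(v)\cap S|$. The two left-hand sides are therefore

$$\sum_v\tfrac12(d_v-1)(d_v-2)\qquad\text{and}\qquad\sum_v\tfrac12d_v(d_v-2)(d_v-3).$$

All their terms are non-negative. □

## 5 Sufficiency of the inequalities

### 5.1 Four obstructions

Call a hybrid graph *coloured* if its nodes have colours such that an edge is a line iff its ends have the same colour.

**Definition 5.1** An *obstruction* is an induced subgraph of one of the following forms. In the last three, only the edges mentioned are present.

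- A *bad hole* is a hole containing no immorality.
- A *conflict path* is $p\to y_1-\dots-y_m\leftarrow q$ with $m\ge2$.
- A *fan* consists of a path $u-y_1-\dots-y_m$ with $m\ge1$, arrows $u\to p$ and $p\to y_i$ for all $i$, and one more node $u'$. Either $y_m-u'$ and $u'\to p$, in which case we put $q=p$; or $u'\to y_m$, in which case we put $q=u'$ and allow any edge, or none, between $p$ and $q$.
- A *double fan* consists of a cycle $p\to y_1-\dots-y_m\to q\to z_1-\dots-z_l\to p$ with $m,l\ge1$, together with all lines $z_l-y_i$ and $y_m-z_j$.

In the last three forms, the nodes other than $p,q$ make up the *body*. They share one colour, which differs from the colours of $p$ and $q$.

**Lemma 5.1** *Let $H_S$ be a conflict path, a fan or a double fan. Suppose an extension of $H_T$ is given for every non-empty $T\subseteq S$ with $|T|\le4$. Let $s_r$ count the sets $T$ of cardinality $r+1$ which, in the given extension, have a head in the body. Then $s_0-s_1+s_2=-1$ for a conflict path, and $s_1-2s_2+3s_3=-1$ in the other two cases.*

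**Proof:** A triple has a head iff it is a triangle or an immorality of $H$. For a conflict path this gives $(s_0,s_1,s_2)=(m,m+1,0)$.

In a fan, the edges with a head in the body are the $m+1$ edges of the path $u,y_1,\dots,y_m,u'$ and the $m$ arrows $p\to y_i$. The two neighbours of $y_i$ on this path cannot both become its parents. Thus the triples counted are those formed by $p$ and an edge of the path, and $(s_1,s_2,s_3)=(2m+1,m+1,0)$.

A double fan is a triangulated polygon with $2(m+l)+1$ edges, $m+l$ triangles, no immorality and no complete set of four nodes. Exactly two edges, and no triangle, have their head in $\{p,q\}$. Hence $(s_1,s_2,s_3)=(2(m+l)-1,m+l,0)$. □

### 5.2 Auxiliary lemmas

In this subsection, $H$ is a coloured hybrid graph without obstructions, all of whose induced subgraphs on at most four nodes are extendable.

A *patch* is a non-empty set of nodes connected by lines within the set. It has a single colour, so all edges inside it are lines. A node $x$ *feeds* a patch $D$ if it has a child in $D$ and no parent in $D$. In that case $x\notin D$, and all edges between $x$ and $D$ are arrows leaving $x$.

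**Lemma 5.2** *Let $x$ feed $D$, and let $C$ be the set of its children in $D$. Let $U_1$ be the set of the other nodes that feed $D$, and $U_2$ the set of parents of $x$ joined to $D$ by a line. Then:*

(a) *$C$ is a patch, and every node of $U_1\cup U_2$ has a neighbour in $C$;*

(b) *every node of $U_2$ is adjacent to all other nodes of $U_1\cup U_2$.*

**Proof:** (a) If $C$ were disconnected, a shortest path in $D$ between two of its components would form a bad hole with $x$. Suppose $u\in U_1\cup U_2$ has no neighbour in $C$. A shortest path in $D$ from $C$ to a neighbour of $u$ has at least two nodes. If $u$ and $x$ are adjacent, they form a bad hole with this path. Otherwise $u\in U_1$, and we get a conflict path.

(b) Suppose $u\in U_2$ and $u'\in U_1\cup U_2$ are distinct and non-adjacent. By (a), there is a path in $C$ from a neighbour of $u$ to a neighbour of $u'$. A shortest one forms a fan with $u$, $u'$ and $p=x$. □

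Write $x\prec v$ if $v$ belongs to a patch fed by $x$.

**Lemma 5.3** *The relation $\prec$ has no cycle.*

**Proof:** Suppose $x_1\prec\dots\prec x_r\prec x_1$, with indices modulo $r$. Consecutive nodes differ in colour, so $r\ge2$. For each $i$ choose a path of lines $L_i$ that is fed by $x_i$, starts at a child $w_i$ of $x_i$, and ends at $x_{i+1}$.

Take the cycle and the paths with $r$ minimal and, subject to this, with $\sum_i|L_i|$ minimal. Then $L_i$ is chordless and $w_i$ is the only neighbour of $x_i$ on it. Call the arrow $x_{i+1}\to w_{i+1}$ the *joint* from $L_i$ to $L_{i+1}$. Minimality also gives the following.

(∗) *If $i\ne j$, $v\in L_i$, $w\in L_j$, $v\to w$, and $v$ has no neighbour after $w$ on $L_j$, then $j=i+1$ and $v\to w$ is the joint.*

Indeed, we may end $L_i$ at $v$, start $L_j$ at $w$, and omit the paths between them. This gives another cycle of the same kind, so nothing can have been omitted.

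*Step 1: the only edges between paths of different colours are joints.*

Take such an edge and move its ends forward along their paths, one at a time and keeping them adjacent, for as long as possible. By (∗), the result is a joint. A joint ends at the first node of a path. Hence the two paths are $L_i,L_{i+1}$ for some $i$, and the original edge joins $L_i$ to $w_{i+1}$. It remains to show that $w_{i+1}$ has no neighbour in $D_i=L_i\setminus\{x_{i+1}\}$.

Call $i$ *exceptional* if $r=2$ and $w_i\to w_{i+1}$. Suppose $v\in D_i$ is a parent of $w_{i+1}$. By (∗), $v$ has a later neighbour on $L_{i+1}$. By the preceding paragraph this forces $r=2$ and $v=w_i$, so $i$ is exceptional.

Thus, if $i$ is not exceptional and $w_{i+1}$ has a neighbour in $D_i$, then $w_{i+1}$ feeds $D_i$. Since $D_i\neq\emptyset$, the node $x_i$ also feeds $D_i$ and is not adjacent to $x_{i+1}$. In particular, $x_i\ne w_{i+1}$. This contradicts Lemma 5.2(b) for $x=w_{i+1}$, because $x_i\in U_1$ and $x_{i+1}\in U_2$.

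Finally, if $i$ were exceptional, then $i+1$ would not be, so $w_i$ would have no neighbour in $D_{i+1}$. This would force $w_{i+1}=x_i$, contrary to $x_i\to w_i\to w_{i+1}$.

*Step 2: $r=4$ and two opposite paths are single nodes.*

Say that two sets *touch* if they intersect or are joined by an edge. If no two paths of the same colour touch, then the paths and joints form a chordless cycle with all arrows pointing forward. When $r=2$, both paths have at least two nodes, since $x_i$ has no parent on $L_i$. So the cycle is a directed triangle or a bad hole, and both are excluded.

Hence some $L_i,L_j$ with $i\ne j$ have the same colour and touch. The node $x_i$ has a parent on $L_j$. Otherwise it would feed $L_i\cup L_j$, and $x_i\prec x_{j+1}$ would shorten the cycle. As $x_i$ is the last node of $L_{i-1}$, Step 1 gives $j+1=i-1$ and $L_{i-1}=\{x_i\}$. Symmetrically, $i+1=j-1$ and $L_{j-1}=\{x_j\}$. Since $i\ne j$, we get $r=4$.

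*Step 3: the paths form a double fan.*

Write $p=x_i$, $q=x_j$, $L_i=(y_1,\dots,y_m)$ and $L_j=(z_1,\dots,z_l)$. By Step 1, the only edges from $p,q$ to these paths are $z_l\to p\to y_1$ and $y_m\to q\to z_1$. As $p$ feeds $L_i$ and $q$ feeds $L_j$, we have $p\ne q$, $z_l\notin L_i$ and $y_m\notin L_j$.

If $L_i\setminus\{y_m\}$ and $L_j\setminus\{z_l\}$ touched, both $p$ and $q$ would feed their union. By Lemma 5.2(a), $q$ would be adjacent to $y_1\ne y_m$, which is false. So $L_i$ and $L_j$ are disjoint, and every edge between them contains $y_m$ or $z_l$. There is at least one such edge.

Suppose $y_m$ and $z_l$ are not adjacent. By symmetry, assume $z_l$ has a neighbour on $L_i$, and let $y_k$ be the last one. Let $v$ be the last neighbour of $y_m$ on the path $q,z_1,\dots,z_l$. Then $y_k,\dots,y_m,v,\dots,z_l$ is a bad hole. Therefore $y_m-z_l$.

Now $z_l$ is adjacent to both ends of the chordless path $p,y_1,\dots,y_m$. As there is no bad hole, it is adjacent to all its nodes. Likewise, $y_m$ is adjacent to all of $z_1,\dots,z_l$.

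If $p$ and $q$ are not adjacent, we have a double fan. If they are, the edge is a line by Step 1. Then $m\ge2$ gives the bad hole $p,y_1,\dots,y_m,q$, and $l\ge2$ is symmetric. For $m=l=1$ we get a directed cycle on four nodes, which is not extendable. Every case is a contradiction. □

**Theorem 5.1** *Let $H$ be a coloured hybrid graph whose induced subgraphs on at most four nodes are extendable. If $H$ has no obstruction, then $H$ is extendable.*

**Proof:** Following [4], it suffices to find a node $v$ without children such that each node joined to $v$ by a line is adjacent to all other neighbours of $v$. We can then extend $H_{N\setminus\{v\}}$ by induction and direct the remaining lines into $v$.

If $H$ has no arrow, it is chordal, and a simplicial node will do. Otherwise, by Lemma 5.3, there is a node $x$ with a child such that no $v$ with $x\prec v$ has a child. Let $D$ be a maximal patch fed by $x$, and let $Z$ be the set of its neighbours outside $D$. No arrow leaves $D$. By maximality, every node of $Z$ joined to $D$ by a line is a parent of $x$. So $Z=\{x\}\cup U_1\cup U_2$ in the notation of Lemma 5.2, and by part (b),

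$$\text{two distinct non-adjacent nodes of }Z\text{ both feed }D. \tag{3}$$

Form an undirected graph $\Gamma$ from $H_{D\cup Z}$ by forgetting directions and making $Z$ complete. A hole of $\Gamma$ has at most two nodes in $Z$, and if it has two, they are consecutive. If it uses no added edge, it is a bad hole of $H$. If it uses one, deleting that edge leaves a conflict path, by (3).

Thus $\Gamma$ is chordal and has a simplicial node $v\in D$. By (3), no added edge is incident with a node joined to $v$ by a line. Hence $v$ has the required property. □

### 5.3 Sufficiency proof

**Lemma 5.4** *Let $\mathsf c$ be an integer solution of (l.1), (l.2), (e.1), (e.2) and (a.1\*) which is not a characteristic imset. Then there are pairs $e,f$ with $K(e),K(f)\ne\emptyset$ such that $\mathsf c$ violates a degree inequality for $(\{e\},\{f\})$.*

**Proof:** For each $W$ with $|W|\le10$ there is a *local model*, that is, a DAG over $W$ whose imset is the restriction of $\mathsf c$. Give each node $v$ the colour $\{e: v\in K(e)\}$. Say that $e$ *separates* two nodes if $K(e)$ contains exactly one of them.

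Define a coloured hybrid graph $H$ whose edges are the pairs on which $\mathsf c$ equals 1. If an edge joins nodes of different colours, choose a separating pair $e$ and name the ends so that $v\in K(e)$ and $u\notin K(e)$. Direct the edge as $u\to v$ if $\mathsf c(e\cup\{u,v\})=1$, and as $v\to u$ otherwise. This is its direction in every local model containing $e\cup\{u,v\}$. Any two choices of $e$ fit into one local model together with $u,v$, so the direction does not depend on the choice.

Every immorality $u\to v\leftarrow w$ of a local model is an immorality of $H$, since $\{u,w\}$ separates $v$ from both $u$ and $w$. We conclude:

(†) *If a local model contains $T$, and a separating pair for any two differently coloured nodes of $T$, then its restriction to $T$ is an extension of $H_T$.*

Three pairs suffice to distinguish four colours. So $H_T$ is extendable whenever $|T|\le4$. Moreover, the triples on which $\mathsf c$ equals 1 are exactly the triangles and immoralities of $H$.

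If $H$ had an extension $G$, then $\mathsf c_G$ and $\mathsf c$ would agree on pairs and triples, and Lemma 2.1 would give $\mathsf c=\mathsf c_G$. By Theorem 5.1, $H$ therefore has an obstruction $H_S$. It is not a bad hole, because of (a.1\*).

Choose $e$ separating $p$ from the body and $f$ separating $q$ from the body. One cell for $(\{e\},\{f\})$ meets $S$ exactly in the body. Let $g$ be the corresponding expression in (2).

For each non-empty $T\subseteq S$ with $|T|\le4$, take a local model containing $T\cup e\cup f$ and, if $p,q$ differ in colour, a pair separating them. At most ten nodes are needed. By (†) and Lemma 4.1 applied to these models, the sums $s_r$ of § 3 are the counts of Lemma 5.1. So the left-hand side of (d.0) or (d.1) is $-1$. The right-hand side is 0, since $\mathsf c(e)=\mathsf c(f)=0$. □

**Theorem 5.2** *One has $\operatorname{rc}(\mathcal C_{n,t})=O(n^42^n)$ uniformly in $t$. For every fixed $t$, one has $\operatorname{rc}(\mathcal C_{n,t})=O(n^32^n)$.*

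**Proof:** Take (l.1), (l.2), (e.1), (e.2), (a.1\*) and the degree inequalities for all $(\{e\},\{f\})$. Substitute $\mathsf c(S)=0$ for $|S|>t$. By Lemmas 4.2 and 5.4, this is an LP relaxation, and it has $O(n^42^n)$ inequalities.

For fixed $t$, put $b=n\binom t2$ and add the inequality

$$\sum_{2\le|S|\le3}\mathsf c(S)\le b, \tag{4}$$

which is valid by (1). Choose a prime $\rho$ with $2b<\rho\le4b$, and identify the pairs with distinct points of the affine plane over the field with $\rho$ elements. In place of the previous degree inequalities, use those for all $(\mathcal E,\mathcal F)$ given by two parallel, possibly equal, affine lines. There are at most $(\rho+1)\rho^2=O(n^3)$ such choices.

Suppose an integer solution $\mathsf c$ is not a characteristic imset. Call a pair $x$ *relevant* if $\mathsf c(x)=1$ or $K(x)\neq\emptyset$. A triple with value 1 contains at most one pair with value 0. So by (4), at most $b$ pairs are relevant. If $x$ is not relevant, then $\mathsf c(U)=0$ for all $U\supseteq x$. This follows by induction from (e.2), whose right-hand side is at most 2 for such $U$.

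Take $e,f$ from Lemma 5.4. There are $\rho+1>2b$ directions. For one of them, the affine line $\mathcal E$ through $e$ contains no other relevant pair, and the same holds for the affine line $\mathcal F$ through $f$. At $\mathsf c$, the degree inequalities for $(\mathcal E,\mathcal F)$ then have the same left-hand sides as those for $(\{e\},\{f\})$, and their right-hand sides are 0. So one of them is violated, a contradiction. □

## 6 Lower bounds

We use the observation behind the hiding sets of [7]. If $h+h'$ is the sum of two feasible vectors, then no valid inequality cuts off both $h$ and $h'$. We then call $h,h'$ *incompatible*. Assume that $n$ is large. In §§ 6.1–6.4, the feasible set is $\mathcal C_{n,t}$ with $t\ge3$.

### 6.1 Test vectors

Fix two nodes $p,q$, and divide the others into sets $A,B$ whose sizes differ by at most one. Call $S\subseteq A\cup B$ *balanced* if each of $A\cap S$, $A\setminus S$, $B\cap S$, $B\setminus S$ has at least $n/5$ elements. There are $(1-o(1))2^{n-2}$ balanced sets.

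**Definition 6.1** A *frame* $(S,P,J)$ consists of

- a balanced set $S$;
- a path $P$ which starts at $p$, visits all of $B\cap S$, then all of $A\cap S$, and ends at $q$;
- a set $J\subseteq(A\cup B)\setminus S$.

The nodes of $(A\cup B)\setminus(S\cup J)$ are *idle*. The frame is *large* if $|J\cap A|,|J\cap B|\ge n/12$.

A *test vector* of the frame is

$$h(e,f,X)=\chi_P+d(p,e)+d(q,f)+\mathsf c_X .$$

Here $\chi_P$ is the indicator of the edges of $P$, the pairs $e$ and $f$ lie in $J\cap A$ and $J\cap B$ respectively, and $d(v,\{a,b\})=\delta_{\{v,a\}}+\delta_{\{v,b\}}+\delta_{\{v,a,b\}}$. The graph $X$ is a chordal graph on $J$ whose complete sets have at most $t$ nodes. It has no edge between $A$ and $B$, and neither $e$ nor $f$ is an edge of it.

A test vector is a zero-one vector, but it is not a characteristic imset. Indeed, a DAG with this imset would have immoralities at $p$ and $q$ with parent pairs $e$ and $f$, and no other immorality. The first would force $P$ to be directed from $p$ to $q$, and the second from $q$ to $p$.

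The *base* of a test vector is the DAG formed by an extension of $X$ and the arrows from $e$ to $p$ and from $f$ to $q$. Its imset is $h-\chi_P$. By (1), giving a single parent to a parentless node adds just the corresponding edge to the imset, provided the graph stays acyclic.

### 6.2 Test vectors of different frames

Let $h,h'$ be test vectors of frames $(S,P,J)$ and $(S',P',J')$.

**Lemma 6.1** *If neither of $S,S'$ contains the other, then $h,h'$ are incompatible.*

**Proof:** If $S\setminus S'$ meets $A$, let $z$ be its node nearest to $q$ on $P$, and call the part of $P$ from $q$ to $z$ the *stem*. Here $z\in A$. Otherwise, let $z\in B$ be the node of $S\setminus S'$ nearest to $p$, and let the stem run from $p$ to $z$. In both cases the set $Y$ of inner nodes of the stem lies in $S\cap S'$. Define $z'$, $Y'$ and the stem of $P'$ in the same way.

Direct $P$ from both ends towards $z$, and $P'$ towards $z'$. Choose the base of $h$ so that $z'$ has no parent, which is possible by § 2.1. Form $G$ by adding

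- the arrows of $P'$ entering $Y\cup Y'$, and the stem arrow of $P'$ entering $z'$;
- the arrows of $P$ entering $S\setminus(Y\cup Y')$, except the stem arrow entering $z$.

Each node of $S\cup\{z'\}$ receives exactly one parent. Form $G'$ symmetrically. Every arrow of $P$ and of $P'$ is used in exactly one of the two graphs, so it remains to check that they are acyclic.

By symmetry, consider $G$ and assume $z'\in A$. List the nodes in the following blocks:

$$J\cap B,\quad q,\quad Y',\quad z',\quad (J\cap A)\setminus\{z'\},\quad p,\quad\text{the remaining idle nodes},\quad S\setminus(Y\cup Y'),\quad Y\setminus Y'.$$

Order the blocks from $J$ consistently with the base, and $Y'$ along the stem of $P'$. Order the last two blocks along the directed non-stem parts of $P$ and $P'$, respectively. Then every arrow of $G$ points forward. Hence $h+h'=\mathsf c_G+\mathsf c_{G'}$, and both summands belong to $\mathcal C_{n,t}$. □

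**Lemma 6.2** *Let $S\subset S'$. Suppose that two nodes of $S'\setminus S$ are idle in $(S,P,J)$, and that some node of $S$ lies between them on $P'$. Then $h,h'$ are incompatible.*

**Proof:** Consider the disjoint union of the edge sets of $P$ and $P'$. Let $r$ be the rank function of its graphic matroid after $J\cup\{p,q\}$ is identified to a single root. Define $r'$ likewise with $J'$. Then $P$ is a circuit of the first matroid and $P'$ is a circuit of the second.

An independent set of the first matroid can be added to the base of $h$: direct each of its trees away from one node, choosing the root when it is present. The same holds for the second matroid and $h'$. So it suffices to partition the edges into an independent set of each matroid. By the matroid partition theorem [5], this is possible iff $|E|\le r(E)+r'(E)$ for every set $E$ of edges.

If $E$ contains neither path, use the independent sets $E\cap P$ and $E\cap P'$. If $E\supseteq P'$, then $r'(E)=|S'|$ and $r(E)=|S'\setminus J|\ge|S|+2$, while $|E|\le|S|+|S'|+2$.

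Finally, let $E$ contain $P$ but not $P'$. Then

$$|E|=|S|+1+|E\cap P'|,\qquad r(E)\ge|S|,\qquad r'(E)\ge|E\cap P'|.$$

If $E$ has an edge at one of the two idle nodes, the first rank bound is strict. Otherwise, the node of $S$ between them is connected to the root of the second matroid by $P$ but not by $E\cap P'$, so the second bound is strict. □

For a balanced set $S$, define a *random frame* by choosing $P$ and $J$ uniformly and independently. An inequality *cuts* a frame if it cuts off at least one of its test vectors.

**Lemma 6.3** *Fix a valid inequality, and let $\pi(S)$ be the probability that it cuts the random frame for $S$. Then $\sum_S\pi(S)\le14$.*

**Proof:** By Lemma 6.1, the sets with $\pi(S)>0$ form a chain, so there are at most $n$ of them. Those with $\pi(S)\le10/n$ contribute at most 10.

If any others exist, let $S'$ be the largest. Consider $S\subset S'$ in the chain and put $k=|S'\setminus S|$. We claim that

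$$\pi(S)\le(k+1)2^{-k}.$$

The right-hand side is the probability that fewer than two nodes of $S'\setminus S$ are idle. If the claim fails, some cut frame for $S$ has two idle nodes in $S'\setminus S$. Fix them. By Lemma 6.2, no node of $S$ lies between them in any cut frame for $S'$.

If both nodes are in $A$, this event has probability $2/(|A\cap S|+2)\le10/n$, and similarly if both are in $B$. If they lie in different parts, its probability is at most $1/(|A\cap S|+1)\le5/n$. This contradicts $\pi(S')>10/n$.

The claim is trivial for $k=0$. So the subsets of $S'$ in the chain contribute at most $\sum_{k\ge0}(k+1)2^{-k}=4$. □

**Corollary 6.1** *If every large frame is cut by at least $b$ inequalities of an LP relaxation, then the relaxation has at least $(1-o(1))\,b\,2^n/56$ inequalities.*

**Proof:** A random frame is large with probability $1-o(1)$, uniformly in $S$. Sum the bound of Lemma 6.3 over the inequalities. □

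### 6.3 Test vectors of one frame

**Lemma 6.4** *Let $h(e,f,X)$ and $h(e',f',X')$ belong to the same frame. If $e$ is an edge of $X'$ and $e'$ is an edge of $X$, then they are incompatible. The same holds with $f,f'$ in place of $e,e'$.*

**Proof:** Exchange the parts of $X$ and $X'$ that lie in $A$. This does not change the sum of the two vectors. The first one becomes

$$\big(\mathsf c_{X'_{J\cap A}}+d(p,e)\big)+\chi_P+d(q,f)+\mathsf c_{X_{J\cap B}}.$$

The term in brackets is the imset of the chordal graph obtained from $X'_{J\cap A}$ by joining $p$ to both ends of the edge $e$. Take an extension of this graph in which $p$ has no parent. Add $P$ directed from $q$ to $p$, the arrows from $f$ to $q$, and an extension of $X_{J\cap B}$. The result is a DAG with the displayed imset, which belongs to $\mathcal C_{n,t}$ because $t\ge3$. The second vector is treated in the same way, and the claim for $f,f'$ is symmetric. □

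**Theorem 6.1** $\operatorname{rc}(\mathcal C_{n,n})=\Theta(n^42^n)$.

**Proof:** Fix a large frame. For each of its $\Omega(n^4)$ choices of $(e,f)$, let $X$ consist of the complete graphs on $J\cap A$ and $J\cap B$ with the edges $e,f$ removed. This graph is chordal. By Lemma 6.4, the resulting test vectors are pairwise incompatible. Corollary 6.1 gives the lower bound, and Theorem 5.2 gives the upper bound. □

### 6.4 The effect of pruning

After pruning, large complete graphs are unavailable. Instead, we let $X$ be a forest chosen to defeat the given inequalities. Put $\varphi(0)=1$ and

$$\varphi(s)=\min\{1/s,\ (28n)^2/s^3\}\qquad\text{for }s\ge1.$$

**Lemma 6.5** *Let $O_1,\dots,O_k$ be sets of pairs on at most $n$ nodes, with $\Phi=\sum_j\varphi(|O_j|)\le28^{-2}$. Then $\bigcup_jO_j$ contains a forest that has an edge in every $O_j$.*

**Proof:** Keep $n$ fixed and use induction on the number of nodes covered by the pairs. Only these nodes are considered. The case $k=0$ is trivial, so let $k\ge1$. The hypothesis implies $s_j=|O_j|\ge1$.

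Let $d_j(v)$ be the degree of $v$ in $O_j$. Call $v$ a *centre* of $O_j$ if $d_j(v)>s_j/2$. Each set has at most three centres. Call $v$ *ordinary* if it is a centre of no set. For a pair $x$ and a node $v$, put

$$w(x)=\sum_{j:\,x\in O_j}\varphi(s_j),\qquad \operatorname{gain}(v)=\max_{x\ni v}w(x).$$

For ordinary $v$, put

$$\operatorname{loss}(v)=\sum_j\big(\varphi(s_j-d_j(v))-\varphi(s_j)\big).$$

Suppose some ordinary $v$ has $\operatorname{gain}(v)\ge\operatorname{loss}(v)$. Choose $x\ni v$ attaining the gain, discard the sets containing $x$, and delete all pairs at $v$ from the other sets. This does not increase $\Phi$. By induction there is a suitable forest avoiding $v$, and we add $x$ to it.

It remains to find such a node. As $s^3\varphi(s)$ is non-decreasing, for $0\le d\le s/2$ we have

$$\varphi(s-d)\le(1-d/s)^{-3}\varphi(s)\le(1+14d/s)\,\varphi(s).$$

Since $\sum_vd_j(v)=2s_j$, the total loss of the ordinary nodes is at most $28\Phi$. We show that their total gain $\gamma$ is at least $28\Phi>0$.

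*Case A: some set has a centre.* Take a largest such set, of size $s$. Then $s<2n$, so every set with a centre contributes at least $1/s$ to $\Phi$. Hence at most $3s\Phi$ nodes are not ordinary. A centre of the chosen set has more than $s/2$ neighbours in it, each with gain at least $1/s$. Thus $\gamma\ge\frac12-3\Phi\ge28\Phi$.

*Case B: all nodes are ordinary.* Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ collects the sets with $s_j\le28n$. Then

$$\Phi_1=\sum_{s_j\le28n}s_j\varphi(s_j)^2\le\sum_xw(x)^2\le\sum_{\{u,v\}}\operatorname{gain}(u)\operatorname{gain}(v)\le\frac{\gamma^2}2,$$

$$28n\,\Phi_2\le\sum_js_j\varphi(s_j)=\sum_xw(x)\le\frac{n\gamma}2 .$$

If $\Phi_1\ge\Phi/2$, then $\gamma\ge\sqrt\Phi\ge28\Phi$. Otherwise $\gamma\ge56\Phi_2\ge28\Phi$. □

**Theorem 6.2** *One has $\operatorname{rc}(\mathcal C_{n,t})=\Omega(n^32^n)$ uniformly in $3\le t\le n$. Consequently, $\operatorname{rc}(\mathcal C_{n,t})=\Theta(n^32^n)$ for every fixed $t\ge3$.*

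**Proof:** Fix an LP relaxation and a large frame. Consider only test vectors in which $X$ is a forest. Say that an inequality $I$ is *active* for $(e,f)$ if it cuts off some $h(e,f,X)$. In that case, let $O_I(e,f)$ consist of the pairs $x\ne e,f$ inside $J\cap A$ or inside $J\cap B$ such that $I$ cuts off no $h(e,f,X)$ with $x$ an edge of $X$.

For every $(e,f)$,

$$\sum_{I\text{ active}}\varphi(|O_I(e,f)|)>28^{-2}. \tag{5}$$

Otherwise, Lemma 6.5 gives a forest $X$ in the union of these sets that meets each of them. No inequality would cut off $h(e,f,X)$, although this vector is infeasible.

Now fix $I$ and an integer $s\ge0$. Consider the choices $(e,f)$ for which $I$ is active and $|O_I(e,f)|\le s$. For two of them with $e\ne e'$, Lemma 6.4 gives

$$e'\in O_I(e,f)\quad\text{or}\quad e\in O_I(e',f').$$

If $m$ different first entries occur, selecting one choice for each yields $\binom m2\le ms$, so $m\le2s+1$. The same holds for second entries. Hence there are at most $(2s+1)^2$ such choices. As $\varphi$ is non-increasing,

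$$\sum_{(e,f):\ I\text{ active}}\varphi(|O_I(e,f)|)\le1+\sum_{s\ge1}8s\,\varphi(s)\le1+448n. \tag{6}$$

Sum (5) over the $\Omega(n^4)$ choices of $(e,f)$ and compare with (6). This shows that $\Omega(n^3)$ inequalities cut the frame. Corollary 6.1 gives the lower bound, and Theorem 5.2 gives the upper bound for fixed $t$. □

### 6.5 Vectors with arrowheads

**Theorem 6.3** *Uniformly in $2\le t\le n$, one has $\operatorname{rc}(\mathcal C^{\to}_{n,t})=\Theta(2^n)$. Also, $\operatorname{rc}(\mathcal C_{n,2})=\Theta(2^n)$.*

**Proof:** Theorem 5.1 of [11] gives an LP relaxation of $\mathcal C^{\to}_{n,n}$ with $3\cdot2^n+O(n^4)$ inequalities, and substituting zeros gives one for each $t$. The set $\mathcal C_{n,2}$ consists of the edge indicators of forests. It is described by non-negativity and $\sum_{e\subseteq S}\mathsf c(e)\le|S|-1$ for $|S|\ge2$.

For the lower bounds, use only frames with $J=\emptyset$. Give each the single test vector $\chi_P+\delta_{\{p,q\}}$, with all arrowhead components, if present, equal to zero. It encodes a hole and violates (a.1\*), whereas the vector of every undirected forest is feasible.

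Lemma 6.1 holds for these vectors. Indeed, exchanging an edge of $P$ at a node of $S\setminus S'$ for an edge of $P'$ at a node of $S'\setminus S$ turns the two cycles into two forests. Lemma 6.2 holds too, since each of the two independent sets in its proof forms a forest together with the edge $\{p,q\}$.

The proof of Lemma 6.3 now applies with only $P$ random: $\pi(S)>(k+1)2^{-k}$ forces $k\ge2$, and all nodes of $S'\setminus S$ are idle. Every frame must be cut, so at least $(1-o(1))2^n/56$ inequalities are needed. □

## 7 Concluding remarks

All test vectors in § 6 are zero-one vectors. The lower bounds therefore remain true if the variables are declared binary at no cost.

The results concern the two spaces defined in § 2.3. If arbitrary auxiliary variables are allowed, then for fixed $t$ there are formulations of polynomial size, by the general construction in [7, Proposition 2]. We have also modelled pruning by a cardinality bound alone. The upper bounds persist when further components are set to zero, but a particular database may leave a much smaller class of sets, to which the lower bounds need not apply.

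The systems of Theorem 5.2 serve to determine the order of growth. The constant hidden in the number of local inequalities is very large, and we make no claim about their computational performance.

When $t$ grows with $n$, our bounds place $\operatorname{rc}(\mathcal C_{n,t})$ between the orders $n^32^n$ and $n^42^n$. We have not determined where the transition occurs.

## References

[1] J. I. Coons, B. Hollering, N. Chakrabarty Paul: Polyhedral geometry of degree-bounded characteristic imset polytopes, arXiv:2611.09633 (2026).

[2] J. Cussens: Bayesian network learning with cutting planes, in Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence (UAI) 2011, pp. 153–160.

[3] G. A. Dirac: On rigid circuit graphs, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg 25 (1961) 71–76.

[4] D. Dor, M. Tarsi: A simple algorithm to construct a consistent extension of a partially oriented graph, technical report R-185, Cognitive Systems Laboratory, UCLA 1992.

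[5] J. Edmonds, D. R. Fulkerson: Transversals and matroid partition, Journal of Research of the National Bureau of Standards 69B (1965) 147–153.

[6] T. Jaakkola, D. Sontag, A. Globerson, M. Meila: Learning Bayesian network structure using LP relaxations, in Proceedings of the 13th International Conference on Artificial Intelligence and Statistics (AISTATS) 2010, pp. 358–365.

[7] V. Kaibel, S. Weltge: Lower bounds on the sizes of integer programs without additional variables, Mathematical Programming 154 (2015) 407–425; arXiv:1311.3255.

[8] W. H. Kautz, R. C. Singleton: Nonrandom binary superimposed codes, IEEE Transactions on Information Theory 10 (1964) 363–377.

[9] S. Lindner: Discrete optimization in machine learning – learning Bayesian network structures and conditional independence implication, PhD thesis, TU Munich 2012.

[10] L. Michel, A. Scott: Lower bounds for graph reconstruction with maximal independent set queries, arXiv:2404.03472 (2024).

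[11] M. Studený: LP relaxations and pruning for characteristic imsets, research report n. 2323, Institute of Information Theory and Automation of the ASCR, Prague, June 2012.

[12] M. Studený, D. Haws: On polyhedral approximations of polytopes for learning Bayesian networks, Journal of Algebraic Statistics 4 (2013) 59–92.

[13] M. Studený, D. Haws: Learning Bayesian network structure: towards the essential graph by integer linear programming tools, International Journal of Approximate Reasoning 55 (2014) 1043–1071.

[14] M. Studený, R. Hemmecke, S. Lindner: Characteristic imset – a simple algebraic representative of a Bayesian network structure, in Proceedings of the 5th European Workshop on Probabilistic Graphical Models (PGM) 2010, pp. 257–264.
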